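\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\sL}{\mathsf{L}_\theta}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Inadmissibility of Plug-in Policy Paths\\ in Structural VARs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the policy path that would be optimal if the least squares estimates of a Gaussian structural VAR were the true parameters. Kitagawa and Martinalli (2026) argue that this plug-in rule is inadmissible in a local asymptotic experiment when the action has at least three dimensions, with a strict gain only near parameters whose oracle path equals a chosen reference path. We prove inadmissibility in the VAR itself. The sample size is fixed, all coefficients and the innovation covariance are unknown, the action may have any dimension, and the gain is strict at every point of the stationary parameter space. In the contemporaneous regime, the plug-in rule has infinite risk under a single or a dual mandate. In the forward guidance regime, we construct a bounded correction that has mean zero and strictly lowers the second moment matrix of the announced path at every parameter value. The results hold under explicit inequalities on the lag length, horizon, number of targets and sample size. The dimensions of both point-identified monetary applications of Kitagawa and Martinalli satisfy them.
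\end{abstract}

\section{Introduction}\label{sec:intro}

Quantitative advice on monetary policy is often produced in two steps. An analyst estimates a structural vector autoregression (SVAR), and then computes the path of the policy rate that would be optimal if the estimated impulse responses and forecasts were exact. A minimal demand on this procedure is admissibility: no other use of the same data should give a lower expected loss at every parameter value.

\citet{KM} pose the question in two policy regimes. In the contemporaneous regime a path is enforced by successive surprises, as in \citet{SZ}. In the forward guidance regime an expected path is enforced by news shocks, as in \citet{MW} and \citet{BM}. Kitagawa and Martinalli pass to a Gaussian limit experiment with known covariance and known loss weights, where a James--Stein rule of \citet{Berger} dominates the plug-in (their Section~5.5 and Lemma~5.1). This argument needs an action of dimension three or more. Its gain is strict only when the oracle path at the localization point equals the path toward which one shrinks. It also leaves open the ranking of feasible rules at any given sample size.

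This paper establishes inadmissibility without an approximation. Theorem~\ref{thm:main} shows that, at a fixed sample size, some rule has strictly lower risk than the least squares plug-in at every point of the stationary parameter space. We place no bound on the coefficients, the innovation variances or the oracle path, and policy may be arbitrarily weak. The result includes actions of dimension one and two. It holds for unconditional risk and for risk conditional on the current state of the economy.

The reasons differ across regimes. In the contemporaneous regime with one or two targets, the plug-in has infinite risk at every parameter value, however long the horizon. In the forward guidance regime we do not rely on a failure of moments. We construct a bounded statistic that has mean zero under every stationary VAR and whose addition to the plug-in lowers its second moment matrix, in the positive definite order, under every such VAR. The improvement therefore survives any change in the quadratic loss by which the two rules are judged.

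Our results have limits. They concern recursive identification, which includes internal instruments, and unrestricted least squares. They require the inequalities (C) and (F) stated below. The forward guidance correction acts on a small set of samples, and we do not claim that its gain is numerically large.

The paper adds to three strands of literature. The first is the statistical theory of the linear control problem \citep{Brainard,Zaman,BBZ}. The closest recent work is \citet{MPW}, who observe the matrix of policy effects with Gaussian noise of known covariance. They show that the plug-in can have infinite risk, for instance with one instrument and one or two outcomes, and they bound the worst-case risk of a dampened rule. Our contemporaneous result rests on the same divergent integral. What is new there is that the timing structure of the SVAR produces this divergence at every horizon.

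The second strand concerns improvements on nonlinear estimators. \citet{Hansen} gives a general local asymptotic theory of shrinkage. The idea of improving an estimator by altering it near its singularities appears in \citet{SS}. It also appears in \citet{AM}, who prove that two-stage least squares is inadmissible with three or more instruments by stabilizing it where the first stage is near zero. They treat a scalar estimand in a Gaussian location model with given covariance. Here the action is a vector, the covariance is unknown, and the regressors are lagged endogenous variables.

The third strand studies incomplete exponential families. \citet{Wijsman} turns polynomial relations among natural parameters into differential operators, and these into unbiased estimators of zero. \citet{KP} study unbiased estimation in such families. We use Wijsman's device. Our contributions are to find a suitable operator for the VAR and to obtain from it an estimator of zero that is negatively correlated with the plug-in at all parameter values at once.

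Section~\ref{sec:framework} describes the model and the decision problems. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs.

\section{The SVAR policy choice framework}\label{sec:framework}

\subsection{The model and the data}

The $n$ variables in $y_t$ follow
\[
y_t=\nu+\sum_{\ell=1}^p\Pi_\ell\, y_{t-\ell}+B\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,I_n),
\]
where $B$ is lower triangular with positive diagonal. Write $\Pi=(\Pi_1,\dots,\Pi_p)$, $\Sigma=BB'$, $\theta=(\nu,\Pi,\Sigma)$, $A(z)=I-\sum_\ell\Pi_\ell z^\ell$ and $\Phi(z)=A(z)^{-1}=\sum_l\Phi_lz^l$. We call $\theta$ stable if $\det A(z)\ne0$ for $|z|\le1$. The policymaker observes $Y=(y_1,\dots,y_T)$, drawn from the stationary law. The state at the time of the decision is $\chi=(y_{T-p+1},\dots,y_T)$.

There are $r\ge1$ target variables. The instrument is variable $i$, and the policy shocks are the entries of $\varepsilon_t$ with indices in a set $\mathcal P$. Neither $i$ nor any index in $\mathcal P$ is that of a target. We assume $j_0:=\min\mathcal P\le i$, so that policy can move the instrument on impact. The ordering of the variables is otherwise arbitrary.

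\subsection{Counterfactual paths and oracle rules}

The horizon is $h$. Let $b^x\in\R^{rh}$ be the VAR forecast of the targets given $\chi$, let $x^*\in\R^{rh}$ be their desired path, and let $W$ be a diagonal matrix of positive weights. Each regime specifies responses $M^x$ of the targets, responses $M^i$ of the instrument, and a forecast $b^i$ of the instrument. By Propositions 4.2, 4.4 and 5.3 of \citet{KM}, an action $a\in\R^k$ has loss
\begin{equation}\label{eq:loss}
\begin{gathered}
L(a,\theta,\chi)=c(\theta)+(Da+\gamma)'W(Da+\gamma),\\
D=M^x(M^i)^{-1},\qquad \gamma=b^x-Db^i-x^*,
\end{gathered}
\end{equation}
where $c(\theta)$ is the contribution of future shocks.

In the \emph{contemporaneous regime}, $\mathcal P=\{j_0\}$ and the action is the path of the instrument. Column $t$ of $M^x$ and of $M^i$ holds the responses over periods $1,\dots,h$ to a policy shock in period $t$. The block of $D$ for each target is then lower triangular and Toeplitz. Set $d=1$ if all targets are ordered before $j_0$, and $d=0$ otherwise. If $d=1$, the last column of $D$ is identically zero and we drop it. Thus $k=h-d$, which we assume is positive.

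In the \emph{forward guidance regime}, $k=m:=|\mathcal P|\le h$ and the action is the expected instrument at maturities $1\le h_1<\dots<h_m\le h$. The matrix $M^x$ stacks the target rows and policy columns of $\Phi_0B,\dots,\Phi_{h-1}B$. The matrix $M^i$ stacks row $i$ and the policy columns of $\Phi_{h_1-1}B,\dots,\Phi_{h_m-1}B$. This covers both the announcement of a whole path ($m=h$) and feasible forward guidance ($m<h$).

The parameter space $\Theta$ consists of all stable $\theta$ at which $M^i$ is invertible and $H=D'WD$ is positive definite. We assume it is nonempty. On $\Theta$ the oracle action is $a^*(\theta,\chi)=-H^{-1}D'W\gamma$.

\subsection{The plug-in rule and its risk}

The plug-in rule is $\hat a=a^*(\hat\theta,\chi)$, where $\hat\theta$ is the least squares estimator with an intercept. Multiplying $\hat\Sigma$ by a constant leaves $\hat a$ unchanged, so degrees-of-freedom corrections play no role. A rule $\delta(Y)$ has conditional and unconditional risks
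\[
R_\chi(\delta,\theta)=\ev_\theta\bigl[L(\delta(Y),\theta,\chi)\mid\chi\bigr],\qquad R(\delta,\theta)=\ev_\theta\bigl[R_\chi(\delta,\theta)\bigr].
\]
Both criteria are those of \citet{KM}.

\section{Finite-sample suboptimality of the plug-in rule}\label{sec:results}

\subsection{Contemporaneous regime: infinite risk}\label{sec:contemp}

We begin with a single or dual mandate, under the condition
\begin{equation}
p\ge2,\qquad r\le2,\qquad T\ge(n+1)(2p+3)+2p+1.\tag{C}
\end{equation}

\begin{proposition}[Infinite risk]\label{prop:contemp}
In the contemporaneous regime under (C), $R_\chi(\hat a,\theta)=R(\hat a,\theta)=\infty$ for every $\theta\in\Theta$ and every $\chi$.
\end{proposition}

Every bounded rule therefore dominates the plug-in. This includes a capped version of the plug-in itself or of the James--Stein rule.

The conclusion does not follow from counting outcomes and instruments. If the gap $\gamma$ were known and the estimate of $D$ were an unrestricted Gaussian $2h\times h$ matrix, the plug-in would have finite risk for every $h\ge2$. In the SVAR, however, the last effective action reaches the targets in period $h$ only. Its column of $D$ has at most two nonzero entries, whatever the horizon.

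\subsection{Forward guidance regime: a mean-preserving improvement}\label{sec:fg}

A news shock can move the targets throughout the horizon, so this reasoning does not carry over to forward guidance. Put $q=\lceil n/2\rceil$ and assume
\begin{equation}
\begin{gathered}
p\ge2,\qquad 2\le r\le n/2,\qquad h\ge p+q,\\
T\ge(n+1)(n+q+2p-2)+2p+1.
\end{gathered}\tag{F}
\end{equation}
The number $m\ge1$ of news shocks and the announced maturities are not restricted further.

\begin{proposition}[Same mean, smaller second moments]\label{prop:fg}
In the forward guidance regime under (F), there is a Borel statistic $\psi(Y)\in\R^m$, continuous and compactly supported for each fixed $\chi$, such that for every stable $\theta$ and every $\chi$,
\begin{equation}\label{eq:main}
\ev_\theta[\psi\mid\chi]=0,\qquad
\ev_\theta\bigl[(\hat a+\psi)(\hat a+\psi)'-\hat a\hat a'\,\big|\,\chi\bigr]\prec0 .
\end{equation}
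Both expectations converge absolutely.
\end{proposition}

Whenever the plug-in has finite second moments, $\hat a+\psi$ has the same mean and a strictly smaller covariance matrix. Every nonzero linear combination of the announced rates then has lower mean squared error. Stein shrinkage, by contrast, improves one weighted sum of squared errors and may worsen individual coordinates.

\begin{remark}[Other losses and other identification schemes]
The loss enters \eqref{eq:main} only through the definition of $\hat a$, and the law of the data depends only on the reduced form. The expected difference in loss is therefore negative for any strictly convex quadratic loss with coefficients depending on $(\theta,\chi)$. In particular, the correction helps even if the recursive identification is false. It does so at every point of an identified set at which the loss is strictly convex.
\end{remark}

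\begin{remark}[Where the correction acts]
On the support of $\psi(\cdot,\chi)$ the estimated VAR is stable and $\hat a$ is square integrable. The mechanism is thus distinct from that of Proposition~\ref{prop:contemp}. Moreover, \eqref{eq:main} remains true for any rule that agrees with $\hat a$ on this support. An example is a plug-in that is overridden when the estimates are explosive.
\end{remark}

\paragraph{Outline of the proof.}
Given $\chi$, the density $p_\theta$ of the data is that of a VAR run backward in time. The score with respect to the first $p$ observations is tied algebraically to the score with respect to the sample autocovariances. This yields a differential operator $\mathcal A$, free of $\theta$, with $\mathcal Ap_\theta=0$ (Lemma~\ref{lem:operator}). Applying its adjoint to a smooth compactly supported function gives a statistic with mean zero.

We concentrate that function near samples at which one news shock has no estimated effect on the targets. The plug-in has a pole there. Lemma~\ref{lem:var} finds such a pole at which the highest-order part of $\mathcal A$ does not vanish. This lets us choose the sign of the covariance between $\psi$ and $\hat a$.

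The remaining difficulty is uniformity in $\theta$, because the likelihood can be arbitrarily steep. A steep likelihood, however, must also be steep along the set of poles. The error committed near one pole is then outweighed by the gain at neighboring poles that are more likely (Lemma~\ref{lem:perturb}).

\subsection{Inadmissibility}\label{sec:inad}

The two propositions lead to our main result.

\begin{theorem}[Exact inadmissibility]\label{thm:main}
Consider the contemporaneous regime under (C) or the forward guidance regime under (F). Take as risk either $R$, or $R_\chi$ at any given state $\chi$. Then there is a rule whose risk is finite and strictly smaller than that of the plug-in at every $\theta\in\Theta$.
\end{theorem}

\begin{remark}[The monetary applications]
The point-identified exercises of \citet{KM} have $p=4$, $r=2$, $h=8$ and $T=148$, counting the four initial quarters. The contemporaneous system has $n=5$, for which (C) asks for $T\ge75$. The forward guidance system has $n=7$, for which (F) asks for $h\ge8$ and $T\ge145$. Both orderings meet our assumptions, so the theorem applies to the least squares plug-in in these systems. The plug-in reported in that paper uses a posterior mean under block exogeneity, which the theorem does not cover.
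\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under (C) or (F), the inadmissibility of the plug-in policy path is an exact property of the Gaussian SVAR. It needs neither a limit experiment nor three policy dimensions, and the improvement is strict on the whole parameter space. In the contemporaneous regime any bounded rule does better. In the forward guidance regime the dispersion of the announcement can be reduced without changing its mean.

We have not settled the contemporaneous regime with three or more targets, forward guidance outside (F), or plug-in rules computed with a smoothing penalty. It is also open whether one forward guidance rule can combine exact dominance with the first-order local gains of shrinkage.

\begin{thebibliography}{99}
\bibitem[Andrews and Mikusheva(2026)]{AM} Andrews, I. and A. Mikusheva (2026): ``AI in econometric theory: An example,'' arXiv:2610.35831.
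\bibitem[Barnichon and Mesters(2023)]{BM} Barnichon, R. and G. Mesters (2023): ``A sufficient statistics approach for macro policy,'' \emph{American Economic Review}, 113, 2809--2845.
\bibitem[Berger(1976)]{Berger} Berger, J. O. (1976): ``Minimax estimation of a multivariate normal mean under arbitrary quadratic loss,'' \emph{Journal of Multivariate Analysis}, 6, 256--264.
\bibitem[Berger et al.(1982)]{BBZ} Berger, J. O., L. M. Berliner, and A. Zaman (1982): ``General admissibility and inadmissibility results for estimation in a control problem,'' \emph{Annals of Statistics}, 10, 838--856.
\bibitem[Brainard(1967)]{Brainard} Brainard, W. C. (1967): ``Uncertainty and the effectiveness of policy,'' \emph{American Economic Review}, 57, 411--425.
\bibitem[Comte et al.(2000)]{CLR} Comte, G., J.-M. Lion, and J.-P. Rolin (2000): ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois Journal of Mathematics}, 44, 884--888.
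\bibitem[Hansen(2016)]{Hansen} Hansen, B. E. (2016): ``Efficient shrinkage in parametric models,'' \emph{Journal of Econometrics}, 190, 115--132.
\bibitem[Kagan and Palamodov(1967)]{KP} Kagan, A. M. and V. P. Palamodov (1967): ``Incomplete exponential families and unbiased minimum variance estimates. I,'' \emph{Teoriya Veroyatnostei i ee Primeneniya}, 12, 39--50.
\bibitem[Kitagawa and Martinalli(2026)]{KM} Kitagawa, T. and S. Martinalli (2026): ``Evidence-based policy choice in macroeconomics,'' arXiv:2610.27405.
\bibitem[McKay and Wolf(2023)]{MW} McKay, A. and C. K. Wolf (2023): ``What can time-series regressions tell us about policy counterfactuals?'' \emph{Econometrica}, 91, 1695--1725.
\bibitem[Montiel Olea et al.(2026)]{MPW} Montiel Olea, J. L., M. Plagborg-M{\o}ller, and C. K. Wolf (2026): ``Optimal policy with noisy sufficient statistics,'' arXiv:2610.40582.
\bibitem[Shao and Strawderman(1994)]{SS} Shao, P. Y.-S. and W. E. Strawderman (1994): ``Improving on the James--Stein positive-part estimator,'' \emph{Annals of Statistics}, 22, 1517--1538.
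\bibitem[Sims and Zha(2006)]{SZ} Sims, C. A. and T. Zha (2006): ``Does monetary policy generate recessions?'' \emph{Macroeconomic Dynamics}, 10, 231--272.
\bibitem[Whittle(1963)]{Whittle} Whittle, P. (1963): ``On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix,'' \emph{Biometrika}, 50, 129--134.
\bibitem[Wijsman(1958)]{Wijsman} Wijsman, R. A. (1958): ``Incomplete sufficient statistics and similar tests,'' \emph{Annals of Mathematical Statistics}, 29, 1028--1045.
\bibitem[Zaman(1981)]{Zaman} Zaman, A. (1981): ``A complete class theorem for the control problem and further results on admissibility and inadmissibility,'' \emph{Annals of Statistics}, 9, 812--821.
\end{thebibliography}

\appendix
\section{Proofs and supporting lemmas}

\subsection{Lemmas and proofs for Section~\ref{sec:framework}}

\paragraph{Notation.}
The unit vectors of $\R^n$ are $\be_j$. For $t=1,\dots,T-p$ let $Z_t=(y_t',\dots,y_{t+p}')'$, with average $\bar Z$, and let $S=\sum_t(Z_t-\bar Z)(Z_t-\bar Z)'$. We take $\hat\Sigma$ to be the residual cross-product matrix, so that $(\hat\Pi,\hat\Sigma)$ is a function of $S$. Define
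\[
w=(y_1',\dots,y_p')',\qquad s=\sum_{t=p+1}^{T-p}y_t,\qquad V_\ell=\sum_{t=1}^{T-\ell}y_ty_{t+\ell}',
\]
and let $V$ list the distinct entries of $V_0,\dots,V_p$. At fixed $(\hat\Pi,w,\chi)$, the estimate $\hat\nu$ is affine in $s$ with slope $\hat A(1)/(T-p)$.

\paragraph{Rescaling.}
Dividing $Y$ and $x^*$ by a positive constant divides $\hat a$ by that constant and maps the family of stationary laws onto itself. It therefore suffices to prove Propositions~\ref{prop:contemp} and~\ref{prop:fg} for every $x^*$ and for all $\chi$ in a neighborhood of zero that does not depend on $x^*$.

\begin{lemma}[Samples with prescribed estimates]\label{lem:sample}
Suppose that at $(\Pi^\circ,\Sigma^\circ)$ the series $\Phi(z)$ is a polynomial of degree less than $l_0$, and that $T\ge(n+1)(l_0+2p)+2p+1$. Let $S^\circ$ be the covariance matrix of $Z_t$ at this parameter. There is a sample $Y^\circ$ with $w=\chi=0$, $s=0$ and $S=S^\circ$, and hence with $(\hat\Pi,\hat\Sigma)=(\Pi^\circ,\Sigma^\circ)$. Each of the lists $(V,s,w,\chi)$ and $(\hat\Pi,\hat\Sigma,s,w,\chi)$ extends to a smooth coordinate system near $Y^\circ$.
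\end{lemma}

\begin{proof}
Let $\bc_0,\dots,\bc_n$ be the vertices of a regular simplex with $\sum_a\bc_a=0$ and $\sum_a\bc_a\bc_a'=I$. Block $a$ consists of $p$ zero vectors, then $\Phi_0B\bc_a,\dots,\Phi_{l_0-1}B\bc_a$, then $p$ zero vectors. Fill the dates $p+1,\dots,T-p$ with these blocks. At least one date is left over, and we put all such dates, with value zero, between the first two blocks. Set $w=\chi=0$. Then $s=0$, $\bar Z=0$ and $V_\ell=\sum_l\Phi_l\Sigma^\circ\Phi_{l+\ell}'$. Block $(a,a+\ell)$ of $S$ equals $V_\ell$, so $S=S^\circ$.

A linear relation among the differentials of $(V,s)$ at fixed $(w,\chi)$ has the form $\sum_{|\ell|\le p}\eta_\ell y_{t+\ell}=\eta_+$ for $p<t\le T-p$, with $\eta_{-\ell}=\eta_\ell'$. The run of $2p+1$ zeros gives $\eta_+=0$. The dates of block $a$ then give $(\sum_\ell\eta_\ell z^{-\ell})\Phi(z)B\bc_a=0$. The $\bc_a$ span $\R^n$ and $\Phi(z)B$ is invertible, so every $\eta_\ell$ is zero. This proves the claim for the first list.

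At $s=w=\chi=0$, the map $V\mapsto(\hat\Pi,\hat\Sigma)$ solves the Yule--Walker equations. It acts between spaces of equal dimension, and the map to population autocovariances is a smooth right inverse. Its Jacobian at $Y^\circ$ is therefore invertible, which proves the claim for the second list.
\end{proof}

Scaling the columns of $B$ to have unit diagonal leaves $D$ unchanged and shows that $\hat a$ is a rational function of $Y$. By the lemma with $\Pi^\circ=0$ and by rescaling, $(\hat\Pi,\hat\Sigma)$ covers an open set for each $\chi$. Since $\Theta$ is nonempty, $\hat a$ is defined almost surely given any $\chi$.

\subsection{Lemmas and proofs for Section~\ref{sec:results}}

\subsubsection{Contemporaneous regime}

\begin{proof}[Proof of Proposition~\ref{prop:contemp}]
Let $B^\circ=I+\be_i\be_{j_0}'$. For a target $x$ put $\omega_x=(\Phi_dB)_{xj_0}/B_{ij_0}$. This is the entry on the $d$th subdiagonal of the block of $D$ for $x$. All entries above that subdiagonal are zero.

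Suppose $r=2$, with target indices $x_1<x_2$. Take $A^\circ(z)=I-z^{d+1}\be_{x_1}\be_{j_0}'$, so that Lemma~\ref{lem:sample} applies with $l_0=3$. At this parameter, column $t<k$ of $D$ is a nonzero multiple of the unit vector for $x_1$ in period $t+d+1$. At any parameter, column $k$ has entries $(\omega_{x_1},\omega_{x_2})$ in period $h$ and zeros elsewhere.

Both entries vanish at $(\Pi^\circ,B^\circ)$. Differentiate with respect to $B_{xj_0}$ if $d=0$, and with respect to $(\Pi_1)_{xj_0}$ if $d=1$. This shows that $d\omega_{x_2}\ne0$, and that either $d\omega_{x_1}$ is independent of $d\omega_{x_2}$ or $\omega_{x_1}\equiv0$. The latter case is $x_1<j_0<x_2$.

Fix a small $\chi$. When $(\hat\Pi,\hat B)=(\Pi^\circ,B^\circ)$, the entry of $\hat\gamma$ for $x_2$ in period $h$ is $\hat\nu_{x_2}-x^*_{x_2,h}$. By varying $s$, choose such a sample near $Y^\circ$ at which this entry is nonzero. Consider nearby samples with $|\hat\omega_{x_1}|<c|\hat\omega_{x_2}|$, where $c$ is small. After its last column is divided by $\hat\omega_{x_2}$, the matrix $\hat D$ is close to one with nonzero $W$-orthogonal columns, the last being the unit vector for $x_2$ in period $h$. By continuity of least squares, $\hat\omega_{x_2}\hat a_k$ is close to $-\hat\gamma_{x_2,h}$. Thus $|\hat a|\ge c'/|\hat\omega_{x_2}|$ on this set, for some $c'>0$.

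The function $\omega_{x_2}^{-2}$ is integrable near zero neither on the line nor on the planar cone $|\omega_{x_1}|<c|\omega_{x_2}|$. The conditional density of the data is positive and continuous. Lemma~\ref{lem:sample} therefore gives $\ev_\theta[|\hat a|^2\mid\chi]=\infty$.

If $r=1$, take $\Pi^\circ=0$. The nonzero rows of $\hat D$ form a square triangular matrix, so $\hat a_1=-\hat\gamma_{1+d}/\hat\omega_x$. As before, there is a sample with $\hat\omega_x=0$, $d\hat\omega_x\ne0$ and $\hat\gamma_{1+d}\ne0$, and the second moment is infinite.

Since $H\succ0$ on $\Theta$, the conditional risk is infinite at every $\chi$. Hence so is the unconditional risk.
\end{proof}

\subsubsection{Forward guidance regime}

Let $E=(1,\dots,1)'\otimes I_n$ and $E_1=(0,1,\dots,p)'\otimes I_n$, both of size $n(p+1)\times n$. For a symmetric matrix $K$ of order $n(p+1)$ and $\mu\in\R^n$, define
\[
Q_{K,\mu}=-\tfrac12\sum_{t=1}^{T-p}(Z_t-E\mu)'K(Z_t-E\mu),\qquad \Lambda=E'KE.
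\]
When $\Lambda$ is invertible, put $K^\sharp=K-KE\Lambda^{-1}E'K$.

The time reversal of a stationary Gaussian VAR($p$) is a stable Gaussian VAR($p$) with the same mean \citep{Whittle}. Hence the density of $(y_1,\dots,y_{T-p})$ given $\chi$ is
\begin{equation}\label{eq:density}
p_\theta\propto\exp Q_{K,\mu},\qquad K=\tilde A'\tilde\Sigma^{-1}\tilde A,\qquad \tilde A=(I,\tilde A_1,\dots,\tilde A_p).
\end{equation}
Here $\mu$ is the mean, and $\tilde A(z)=I+\sum_a\tilde A_az^a$ has determinant $\prod_{a=1}^{np}(1-\varrho_az)$ with $|\varrho_a|<1$.

The principal symbol of an operator $\sum_{|\alpha|\le o}c_\alpha\partial^\alpha$ is the function $\xi\mapsto\sum_{|\alpha|=o}c_\alpha\xi^\alpha$ on covectors. It does not depend on the choice of coordinates.

\begin{lemma}[An operator that annihilates the likelihood]\label{lem:operator}
In the first coordinate system of Lemma~\ref{lem:sample} there is a linear differential operator $\mathcal A$ in $(V,s,w)$, with coefficients polynomial in $w$, such that:
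\begin{enumerate}
\item[(i)] $\mathcal Ap_\theta=0$ for every stable $\theta$ and every $\chi$;
\item[(ii)] at a sample with $w=0$, its principal symbol is nonzero at the covector $dQ_{K,\mu}$ whenever $K$ is symmetric, $\Lambda$ is invertible and $\mu'E_1'K^\sharp E_1\mu\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the quadratic form in coordinates.}
Let $K$ be any symmetric matrix with blocks $K_{ab}$, $0\le a,b\le p$, and with $\Lambda$ invertible. Put
\[
\eta_\ell=\sum_{b-a=\ell}K_{ab},\qquad \bar\eta_t=\sum_{\ell\ge t}\eta_\ell,\qquad \eta_+=\Lambda\mu,
\]
so that $\Lambda=\sum_\ell\eta_\ell$. Write $\tilde y_t=y_t-\mu$ and $\tilde w=(\tilde y_1',\dots,\tilde y_p')'$. Let $X_j(\tilde w)=(0,\dots,0,\tilde y_1',\dots,\tilde y_{p-j}')'$, with $j+1$ leading zero blocks. Define the symmetric matrix $\Omega$ by $\tilde w'\Omega\tilde w=\sum_{j=0}^{p-1}X_j(\tilde w)'KX_j(\tilde w)$.

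Extend $\tilde y_1,\dots,\tilde y_T$ by zeros. The sum of the form $K$ over all windows of length $p+1$ is $\sum_{t,t'}\tilde y_t'\eta_{t'-t}\tilde y_{t'}$. Windows that start before date $1$ contribute $\tilde w'\Omega\tilde w$. Those that start after date $T-p$ involve only $\chi$. Up to a term that is constant given $\chi$,
\[
Q_{K,\mu}=-\tfrac12\tr(\eta_0V_0)-\sum_{\ell=1}^p\tr(\eta_\ell'V_\ell)+\eta_+'s+\sum_{t=1}^py_t'(\Lambda-\bar\eta_t')\mu+\tfrac12\tilde w'\Omega\tilde w .
\]
In particular, multiplying $\exp Q_{K,\mu}$ by an entry of $\eta_\ell$ or $\eta_+$ is the same as applying a fixed constant vector field in $(V,s)$.

\emph{Step 2: two identities.}
Let $c_t=\tilde y_1+\dots+\tilde y_t$, with $c_0=0$. Stack these as $c=(c_t)_{t=1}^p$ and $c^-=(c_{t-1})_{t=1}^p$, and put $\zeta=X_0(c)=\sum_jX_j(\tilde w)$. Then
\begin{equation}\label{eq:ids}
(c+c^-)'\Omega\tilde w=\zeta'K\zeta,\qquad \sum_{t=1}^p\bigl[(\Omega\tilde w)_t+\bar\eta_t\tilde y_t\bigr]=E'K\zeta .
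\end{equation}
The first identity telescopes, because $\tilde w=c-c^-$ and $X_j(c^-)=X_{j+1}(c)$. For the second, write $E'K\zeta=\sum_jE'KX_j(\tilde w)$, where window $j$ covers dates $-j,\dots,p-j$. The blocks of $E$ at positive dates contribute $\sum_t(\Omega\tilde w)_t$. Each pair of dates $t'\le0<t$ contributes $\eta_{t-t'}\tilde y_t$.

\emph{Step 3: an eigenvalue equation.}
For $t\le p$, with derivatives taken at fixed $(V,s)$, define the vectors of operators
\[
\mathcal D_t=\partial/\partial y_t-(\Lambda-\bar\eta_t')\mu,\qquad \mathcal B=\sum_{t=1}^p(\mathcal D_t+\bar\eta_t\tilde y_t).
\]
They multiply $\exp Q_{K,\mu}$ by $(\Omega\tilde w)_t$ and by $E'K\zeta$, respectively. A common shift of $y_1,\dots,y_p$ by a vector $v$ shifts $\zeta$ by $E_1v$. With $\Delta=\det\Lambda$, equation \eqref{eq:ids} therefore gives
\begin{equation}\label{eq:eigen}
\Delta^3\bigl[(c+c^-)'\mathcal D-\mathcal B'\Lambda^{-1}\mathcal B\bigr]e^{Q_{K,\mu}}
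=\Delta^3\bigl[\zeta'K^\sharp\zeta-\tr(\Lambda^{-1}E'KE_1)\bigr]e^{Q_{K,\mu}}.
\end{equation}
The bracket on the left has degree at most two in $\mu=\Lambda^{-1}\eta_+$ and contains at most one further factor $\Lambda^{-1}$. The operator on the left is thus a polynomial in $(\eta_\ell,\eta_+,\partial_w)$, of degree at most $3n+1$, with coefficients polynomial in $w$.

Replace $\eta_\ell$ and $\eta_+$ by the vector fields of Step 1, which commute with $w$ and $\partial_w$. We obtain an operator $\mathcal O$ that is free of $(K,\mu)$ and acts on $e^{Q_{K,\mu}}$ as in \eqref{eq:eigen}. By \eqref{eq:ids}, its symbol of order $3n+1$ at $dQ_{K,\mu}$ is $\Delta^3\zeta'K^\sharp\zeta$.

For the matrix $K$ in \eqref{eq:density} we have $K^\sharp=0$, because $\tilde AE=\tilde A(1)$ is invertible. The trace in \eqref{eq:eigen} is the derivative of $\log\det\tilde A(z)$ at $z=1$. Hence
\begin{equation}\label{eq:eigen2}
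\mathcal Op_\theta=\Delta^3\sum_{a=1}^{np}\frac{\varrho_a}{1-\varrho_a}\;p_\theta .
\end{equation}

\emph{Step 4: eliminating the eigenvalue.}
The polynomial $\det\sum_\ell\eta_\ell x^{p+\ell}(1+x)^{p-\ell}$ in $x$ has degree $2np$ and leading coefficient $\Delta$. Its coefficients are forms of degree $n$ in $\eta=(\eta_\ell)$. Call its roots $x_1,\dots,x_{2np}$. With $n_*=\binom{2np}{np}$, write
\[
\prod_{|I|=np}\Bigl(X-\Delta^3\sum_{a\in I}x_a\Bigr)=X^{n_*}+\sum_{j=1}^{n_*}\pi_j(\eta)X^{n_*-j}.
\]
A symmetric form of degree $j$ in the roots is a polynomial of degree at most $j$ in the ratios of the coefficients to $\Delta$. So $\pi_j$ is a polynomial in $\eta$, homogeneous of degree $3nj$.

Under \eqref{eq:density}, $\sum_\ell\eta_\ell z^\ell=\tilde A(1/z)'\tilde\Sigma^{-1}\tilde A(z)$. The polynomial in $x$ then equals
\[
\Delta\prod_{a=1}^{np}\Bigl(x-\frac{\varrho_a}{1-\varrho_a}\Bigr)\Bigl(x+\frac1{1-\varrho_a}\Bigr),
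\]
so the eigenvalue in \eqref{eq:eigen2} is a root of the polynomial in $X$. Define $\mathcal A=\mathcal O^{n_*}+\sum_j\pi_j\,\mathcal O^{n_*-j}$, with $\eta$ again replaced by vector fields. This proves (i). The $j$th term has order at most $(3n+1)n_*-j$, so the principal symbol of $\mathcal A$ at $dQ_{K,\mu}$ is $(\Delta^3\zeta'K^\sharp\zeta)^{n_*}$. At $w=0$ we have $\zeta=-E_1\mu$, which proves (ii).
\end{proof}

\paragraph{A curve of VARs with an ineffective news shock.}
Assume (F) and put $J=p+q-1$ and $J_*=\min(J,n-2)$. Then $n\ge4$, $q+1\le J\le h-1$ and $q\le J_*$. Let $x_1,x_2$ be two targets. Since $n-r\ge q$, we can choose unit vectors $\bn_1=\be_{j_0},\bn_2,\dots,\bn_q$ of $q$ distinct non-target variables. Put $\bar\bn_a=(\bn_1+\dots+\bn_a)/a$. Choose a basis $f_0,\dots,f_{n-2}$ of $\bn_1^\perp$ such that:
\begin{enumerate}
\item[(f1)] $f_0=\be_{x_1}$ and $f_{J_*}=\be_{x_2}$;
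\item[(f2)] $f_0,\dots,f_{n-q-1},\bar\bn_1,\dots,\bar\bn_q$ is a basis of $\R^n$, and if $n$ is odd, $f_{q-1}$ has a nonzero coefficient on $\bar\bn_1$ in this basis.
\end{enumerate}
To see that this is possible, let $f_0=\be_{x_1},\dots,f_{n-q-1}$ be the unit vectors other than the $\bn_a$. If $n$ is odd, let $f_{q-1}=\bn_2=2\bar\bn_2-\bar\bn_1$. Then (f2) holds, and it is an open condition. Because $q+1\le n-1$, a small change of $f_1,\dots,f_{q-1}$ within $\bn_1^\perp$ makes $f_0,\dots,f_{q-1},\be_{x_2}$ independent. Complete these to a basis that satisfies (f1), and set $f_l=0$ for $l\ge n-1$.

For $\epsilon>0$ define $G$ by $G'f_l=\epsilon f_{l+1}$ and $G'\bn_1=0$. Then $G\bn_1=0$ and $G^{n-1}=0$. For $\kappa$ near zero define $(\Pi_\kappa,B_\kappa)$ by
\begin{gather*}
N_\kappa=\kappa\bn_1\bn_1'+\sum_{a<q}\bn_{a+1}\bn_a',\qquad B_\kappa=I+\kappa\be_i\bn_1',\\
A_\kappa(z)=B_\kappa(I-zG)(I-zN_\kappa)B_\kappa^{-1}.
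\end{gather*}
The matrix $B_\kappa$ is lower triangular because $j_0\le i$. Let $(\Pi^\circ,\Sigma^\circ)$ be the parameter at $\kappa=0$, where $\Sigma^\circ=I$. There $\Phi(z)$ is a polynomial of degree less than $n+q-2$, so Lemma~\ref{lem:sample} applies.

Let $F(\Pi,\Sigma)=\be_{x_1}'\Phi_JB\bn_1$. Let $\omega(\Pi,\Sigma)\in\R^{rh}$ be the component of the column of $W^{1/2}M^x$ for shock $j_0$ that is orthogonal to the other columns.

\begin{lemma}[Properties of the curve]\label{lem:var}
For all small $\epsilon>0$ the following hold.
\begin{enumerate}
\item[(i)] Along the curve, the column of $M^x$ for shock $j_0$ is zero and the other columns are independent. The entries of the corresponding column of $M^i$ are monic polynomials in $\kappa$ of degrees $h_1,\dots,h_m$.
\item[(ii)] At $(\Pi^\circ,\Sigma^\circ)$, the differential $d\omega$ has rank at least three, and one of its entries is a positive multiple of $dF$. For every $\chi$, the affine map $\nu\mapsto(b^x)'W^{1/2}d\omega$ is not constant.
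\item[(iii)] Write the differential of $F(\hat\Pi,\hat\Sigma)$ at $S^\circ$ as $\tr(K\,dS)$ with $K$ symmetric. Then $E'KE$ is invertible and $E_1'K^\sharp E_1\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} The impulse responses are $B_\kappa(I-zN_\kappa)^{-1}(I-zG)^{-1}$. Their target rows equal those of $(I-zG)^{-1}$, and these annihilate $\bn_1$. At horizon $l$ the rows for $x_1$ and $x_2$ are $\epsilon^lf_l'$ and $\epsilon^lf_{J_*+l}'$. As $l$ runs from $0$ to $J$, these include multiples of all of $f_0,\dots,f_{n-2}$, since $J_*\le J$ and $J_*+J>n-2$. So only multiples of $\bn_1$ leave the targets unmoved.

The response of the instrument to shock $j_0$ at horizon $l$ is $(\be_i+\kappa\bn_1)'N_\kappa^l\bn_1$. Since $N_\kappa^l\bn_1=\sum_{a\le\min(l+1,q)}\kappa^{l+1-a}\bn_a$, it is monic of degree $l+1$.

\emph{(ii)} The column for shock $j_0$ vanishes. Hence $d\omega$ is the differential of that weighted column, projected off the other $m-1$ columns. We have $d\Phi(z)=\Phi(z)(\sum_\ell d\Pi_\ell z^\ell)\Phi(z)$ and $\Phi(z)\bn_1=\sum_{a\le q}z^{a-1}\bn_a$. For a target $x$, the variation $d\Pi_\ell=\be_x\bn_a'$ changes the target responses by the target rows of $z^{\ell+a-1}(I-zG)^{-1}\be_x$. The exponent $\ell+a-1$ takes every value in $1,\dots,J$, which gives $rJ$ independent changes. The rank of $d\omega$ is therefore at least $rJ-(m-1)\ge2(q+1)-(n-3)\ge5$.

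Let $\iota\in\R^{rh}$ be the unit vector for $x_1$ at horizon $J$. Since $f_J$ is $\be_{x_2}$ or zero, $\iota$ is orthogonal to all columns of $W^{1/2}M^x$. Thus $\iota'd\omega$ is a positive multiple of $dF$.

The variation $d\Pi_p=\be_{x_1}\bn_q'$ gives $d\omega=W^{1/2}\iota+O(\epsilon)$. The vector $\partial b^x/\partial\nu_{x_1}$ consists of partial sums of the target rows of $\Phi_l\be_{x_1}$. It is bounded, and its $\iota$ entry is $1+O(\epsilon)$. The inner product of these two vectors with weight $W^{1/2}$ is $\iota'W\iota+O(\epsilon)\ne0$.

\emph{(iii)} Let $X_t$ collect the $p$ lags of $y_t$, and let $\varepsilon^\circ_t=\bn_1'\varepsilon_t$. Means play no role here, so we set them to zero. Then
\[
dF=\sum_{l=0}^{J-1}\epsilon^lf_l'\,d\Pi\,\operatorname{Cov}(X_t,\varepsilon^\circ_{t-J+l})+\epsilon^Jf_J'\,dB\,\bn_1 ,
\]
and least squares gives $d\hat\Pi=(dS_{yX}-\Pi^\circ dS_{XX})(S^\circ_{XX})^{-1}$. As $\epsilon\to0$, the matrix $S^\circ$ converges to a positive definite limit. Since $J\ge q+1$,
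\begin{equation}\label{eq:K}
2K=\sum_{l=0}^q\epsilon^l(\alpha_l\beta_l'+\beta_l\alpha_l')+O(\epsilon^{q+1}).
\end{equation}
Here $\alpha_l'Z_{t-p}=f_l'\varepsilon_t$, and $\beta_l'Z_{t-p}$ is the linear projection of $\varepsilon^\circ_{t-J+l}$ on $X_t$.

For any vector $\alpha$, write $\alpha'Z_{t-p}=\sum_j\alpha_{(j)}'\varepsilon_{t-j}$. Call $\sum_j\alpha_{(j)}$ its \emph{level} and $\sum_jj\alpha_{(j)}$ its \emph{slope}. The level is $\Phi(1)'E'\alpha$. The slope is $-\Phi(1)'E_1'\alpha$ plus a linear function of $E'\alpha$. Therefore, replacing each vector in \eqref{eq:K} by its level gives a matrix congruent to $2E'KE$. Replacing each by the pair (level, slope) gives a matrix congruent to $2(E,E_1)'K(E,E_1)$. In both cases the remainder is still $O(\epsilon^{q+1})$.

The pair for $\alpha_l$ is $(f_l,0)$. To find the limits of the others, set $\epsilon=0$. Then $\bn_a'y_t=\sum_{b\le a}\bn_b'\varepsilon_{t-a+b}$, and the remaining variables are independent white noise. Let $l<q$ and $a=q-l$. The shock $\varepsilon^\circ_{t-J+l}$ is one of the $a$ independent terms of $\bn_a'y_{t-p}$. The only other regressors that contain any of these terms are $\bn_{a+j}'y_{t-p+j}$ with $j\ge1$, and they add independent noise to the whole sum. The projection is thus $\bn_a'y_{t-p}/a$, with pair
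\[
\Bigl(\bar\bn_a,\;a^{-1}\sum_{b\le a}(p+a-b)\bn_b\Bigr).
\]
For $l=q$, the shock $\varepsilon^\circ_{t-p+1}$ is itself a regressor because $p\ge2$. Its pair is $(\bn_1,(p-1)\bn_1)$.

These $2q+2$ limiting pairs are independent. Indeed, the slopes of $\beta_0,\dots,\beta_{q-1}$ are independent by triangularity. The combination $p\beta_q-(p-1)\beta_{q-1}$ has pair $(\bn_1,0)$. Finally, $\bn_1,f_0,\dots,f_q$ are independent.

We now use an elementary fact. Let
\[
M_\epsilon=\sum_{l\le l_1}\epsilon^l(a_lb_l'+b_la_l')+O(\epsilon^{l_1+1}),
\]
where the vectors converge as $\epsilon\to0$. If their limits are independent, then $M_\epsilon$ has rank at least $2l_1+2$ for small $\epsilon>0$. If instead the limits other than that of $a_{l_1}$ form a basis, in which the limit of $a_{l_1}$ has a nonzero coefficient on that of $b_{l_1}$, then $M_\epsilon$ is invertible for small $\epsilon>0$. To prove this, take convergent vectors dual to the independent family and multiply those of index $l$ by $\epsilon^{-l/2}$. The matrix of the form $M_\epsilon$ on these vectors converges to a block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In the second case the last block is a scalar, equal to twice the stated coefficient.

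Apply the fact to the levels with $l_1=q-1$. By (f2), the first case holds for even $n$ and the second for odd $n$. So $E'KE$ is invertible. Apply it next to the pairs with $l_1=q$. Then $(E,E_1)'K(E,E_1)$ has rank at least $2q+2>n$, so the Schur complement $E_1'K^\sharp E_1$ is nonzero.
\end{proof}

The next lemma turns a pole into an improvement that is uniform in $\theta$. Its constants $c,C>0$ and its $O(\cdot)$ terms do not depend on $\theta$.

\begin{lemma}[Improvement near a pole]\label{lem:perturb}
Let $(u,\tau)\in\R^{n_u}\times\R^{n_\tau}$ be smooth coordinates centered at a sample point. Let $p_\theta$ be smooth positive densities and $\delta$ a statistic. Suppose the following hold near the origin.
\begin{enumerate}
\item[(a)] For some numbers $\sL>0$, the first and second derivatives of $\log p_\theta$ are $O(\sL)$, and $|\partial_u\log p_\theta(u,0)|\ge c\sL$.
\item[(b)] Almost everywhere, $\delta=\delta_0+\bv\,g'\omega/|\omega|^2$ with $\delta_0,\bv,g,\omega$ smooth and $\omega(u,0)=0$. At the origin, $d\omega$ has rank at least three and $g'd\omega\ne0$.
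\item[(c)] The integral of $\bv(u,0)\bv(u,0)'$ over any ball of radius $\bar\rho$ is at least $c\bar\rho^{\,n_u+2h}I$.
\item[(d)] A linear differential operator $\mathcal A$ with smooth coefficients annihilates every $p_\theta$. At the origin, its principal symbol is nonzero at some linear combination of the entries of $d\omega$.
\end{enumerate}
Then there is a continuous $\psi$, supported in an arbitrarily small neighborhood of the origin, such that for all $\theta$,
\[
\ev_\theta\psi=0,\qquad \ev_\theta[\delta\psi'+\psi\delta'+\psi\psi']\prec0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the leading singularity.}
After a change of the coordinates $\tau$ that preserves $\{\tau=0\}$, three entries of $\omega$ form a subvector $\tau^\flat$ of $\tau$. Write $\bv_u=\bv(u,0)$ and $\dot\omega_u=\partial_\tau\omega(u,0)$, and put
\[
\Psi_u(\tau)=g(u,0)'\dot\omega_u\tau/|\dot\omega_u\tau|^2 .
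\]
Both $|\omega|$ and $|\dot\omega_u\tau|$ are at least $|\tau^\flat|$, and $\omega-\dot\omega_u\tau=O(|\tau|^2)$. The identity $\bigl|x/|x|^2-y/|y|^2\bigr|=|x-y|/(|x||y|)$ gives
\begin{equation}\label{eq:pole}
\delta=\Psi_u(\tau)\bv_u+O(|\tau|^2/|\tau^\flat|^2),\qquad \Psi_u=O(1/|\tau^\flat|).
\end{equation}
The function $|\tau^\flat|^{-2}$ is locally integrable. In particular $\delta=O(1/|\tau^\flat|)$ is locally square integrable.

Let $o$ be the order of $\mathcal A$, and let $P_u(\xi)$ be its principal symbol at the point $(u,0)$ and the covector $\xi'd\tau$. In suitable linear coordinates, $\Psi_0=\bc'x/|x|^2$, where $\bc\ne0$ and $x$ consists of $n_\omega=\operatorname{rank}\dot\omega_0$ of the coordinates. On functions of $x$ alone, $P_0(\partial)$ acts as $\bar P(\partial_x)$ for a homogeneous polynomial $\bar P$, which is nonzero by (d). Away from zero, the Fourier transform of $\bar P(\partial_x)(\bc'x/|x|^2)$ on $\R^{n_\omega}$ is a nonzero multiple of $\bar P(\xi)\bc'\xi/|\xi|^{n_\omega}$. So $P_0(\partial)\Psi_0$ is a nonzero distribution.

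Choose a smooth compactly supported $\varphi$ with $\int\Psi_0\,P_0(-\partial)\varphi=-2$. By dominated convergence, for all small $r_0\le1/2$,
\begin{equation}\label{eq:sign}
\int\Psi_u\,P_u(-\partial)\varphi\le-1\qquad(|u|\le r_0).
\end{equation}

\emph{Step 2: the correction.}
For a small $\lambda_0\in(0,1)$, put
\begin{gather*}
\rho(u)=(r_0^2-|u|^2)_+,\qquad \lambda(u)=\lambda_0\,\rho(u)^{n_u+2h+1},\\
f(u,\tau)=\lambda^{o+1}\varphi(\tau/\lambda)\,\bv_u,
\end{gather*}
with $f=0$ where $\rho=0$. The constants below do not depend on $\lambda_0$. Each derivative in $\tau$ costs a factor $O(1/\lambda)$, each derivative in $u$ costs $O(1/\rho)$, and $\lambda\le\rho$. Thus all derivatives of $f$ up to order $o$ are $O(\lambda)$, and $f$ is a compactly supported $C^o$ function.

Let $\mathcal A^*$ be the formal adjoint of $\mathcal A$ with respect to $du\,d\tau$. Write Lebesgue measure on the sample space as $\mathcal J\,du\,d\tau$, and define
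\[
\psi=\mathcal A^*f/\mathcal J .
\]
Integration by parts gives $\ev_\theta\psi=\int f\,\mathcal Ap_\theta\,du\,d\tau=0$. On the support of $f$ we have $|\tau|=O(\lambda)$. Separating the terms in which $o$ derivatives in $\tau$ fall on $f$,
\begin{equation}\label{eq:adj}
\mathcal A^*f=\lambda\bigl[(P_u(-\partial)\varphi)(\tau/\lambda)\,\bv_u+O(\lambda/\rho)\bigr].
\end{equation}

\emph{Step 3: gain and error.}
By (a), on the support of $f$,
\[
p_\theta(u,\tau)=p_\theta(u,0)\bigl[1+O(\lambda\sL e^{C\lambda\sL})\bigr].
\]
Substitute $\tau=\lambda\tilde\tau$ and note that $\Psi_u$ is homogeneous of degree $-1$. Equations \eqref{eq:pole}--\eqref{eq:adj} and the bound $|\psi|^2=O(\lambda^2)$ yield
\begin{equation}\label{eq:bound}
\ev_\theta[\delta\psi'+\psi\delta'+\psi\psi']\preceq-2\mathcal G_\theta+C\mathcal E_\theta I,
\end{equation}
where, with both integrals taken over $|u|<r_0$,
\begin{align*}
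\mathcal G_\theta&=\int\lambda^{n_\tau}\,\bv_u\bv_u'\,p_\theta(u,0)\,du,\\
\mathcal E_\theta&=\int\lambda^{n_\tau}\,\frac\lambda\rho\,(1+\rho\sL)\,e^{C\lambda\sL}\,p_\theta(u,0)\,du .
\end{align*}

\emph{Step 4: the gain absorbs the error.}
Fix $\theta$ and $u$ with $\rho=\rho(u)>0$. Move from $u$ by a small fixed multiple of $\rho$ in the direction of $\partial_u\log p_\theta(u,0)$. By (a) and Taylor's theorem, we reach the center of a ball of radius $c_1\rho$ on which
\[
\rho(u')\ge\rho/2,\qquad p_\theta(u',0)\ge p_\theta(u,0)\,e^{c_1\rho\sL}.
\]
Here $c_1>0$ depends on neither $u$ nor $\theta$. Restricting the integral $\mathcal G_\theta$ to this ball and using (c), we find that its least eigenvalue $\underline{\mathcal G}_\theta$ satisfies
\[
\underline{\mathcal G}_\theta\ge c\,\lambda(u)^{n_\tau}\rho^{n_u+2h}\,p_\theta(u,0)\,e^{c_1\rho\sL}>0 .
\]
For small $\lambda_0$ we have $C\lambda\le c_1\rho/2$, so $(1+\rho\sL)e^{C\lambda\sL}=O(e^{c_1\rho\sL})$. Also $\lambda/\rho=\lambda_0\rho^{n_u+2h}$. The integrand of $\mathcal E_\theta$ is therefore at most $C\lambda_0\underline{\mathcal G}_\theta$ at every $u$. A single small $\lambda_0$ then makes the right side of \eqref{eq:bound} at most $-\mathcal G_\theta\prec0$ for all $\theta$.
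\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fg}]
Fix $\epsilon$ as in Lemma~\ref{lem:var}, and let $Y^\circ$ be the sample of Lemma~\ref{lem:sample} for $(\Pi^\circ,\Sigma^\circ)$. The map $(\kappa,\sigma)\mapsto(\Pi_\kappa,\sigma^2B_\kappa B_\kappa')$ is an immersion at $(0,1)$, since $\be_i\bn_1'+\bn_1\be_i'$ and $I$ are independent. Take local coordinates $(\kappa,\sigma,\tau)$ for $(\hat\Pi,\hat\Sigma)$ in which this surface is $\{\tau=0\}$. Let $u$ consist of $\kappa,\sigma,s,w$ and the additional coordinates of Lemma~\ref{lem:sample}. For each small $\chi$, $(u,\tau)$ is a coordinate system on the conditional sample space. We verify the hypotheses of Lemma~\ref{lem:perturb} for $\delta=\hat a$, choosing the center along the way.

\emph{Hypothesis (a).}
By \eqref{eq:density}, up to a constant,
\[
\log p_\theta=-\tfrac12\sum_tZ_t'KZ_t+\mathbf l'\sum_tZ_t,\qquad K\succeq0,\quad \mathbf l=KE\mu .
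\]
Put $\sL=|K|+|\mathbf l|$. The upper bounds are immediate.

For the lower bound, take any $K\succeq0$ and any $\mathbf l$ for which this function has zero $u$-gradient at $Y^\circ$. Multiplying $Y^\circ$ by a constant near one preserves $\tau=0$ and $\chi=0$. Since $\bar Z=0$, the derivative in that direction is $-\tr(KS^\circ)$. As $S^\circ\succ0$, we get $K=0$. At fixed $\chi$, the vector $\sum_tZ_t$ is an invertible affine function of $(s,w)$, so $\mathbf l=0$ as well. The set $\{K\succeq0,\ |K|+|\mathbf l|=1\}$ is compact. Hence (a) holds throughout a neighborhood of $Y^\circ$, uniformly in small $\chi$.

\emph{Hypothesis (d).}
Let $K$ now be the matrix of Lemma~\ref{lem:var}(iii). Choose a small $\mu$ with $\mu'E_1'K^\sharp E_1\mu\ne0$. By Lemma~\ref{lem:sample} there is a sample near $Y^\circ$ with
\[
w=\chi=0,\qquad s=(T-p)\mu,\qquad V_\ell=V_\ell(Y^\circ)+(T-p)\mu\mu' .
\]
At this sample $\bar Z=E\mu$ and $S=S^\circ$, so $dF=\tr(K\,dS)=-2\,dQ_{K,\mu}$. By Lemma~\ref{lem:operator}, the principal symbol of $\mathcal A$ at $dF$ is nonzero. By continuity it stays nonzero as $s$ varies in an open set $\mathcal S$ and $\chi$ varies in a neighborhood $\mathcal N$ of zero, the other coordinates of the second system being held fixed. Neither set depends on $x^*$. By Lemma~\ref{lem:var}(ii), hypothesis (d) holds at all these samples.

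\emph{Hypothesis (b).}
Put $g=W^{1/2}(b^x-x^*)$ and $W^{1/2}M^x=(M_1,M_2)$, where $M_1$ is the column for shock $j_0$. Split $M^i=(M^i_1,M^i_2)$ likewise, and evaluate everything at $\hat\theta$. From \eqref{eq:loss}, $\hat a=b^i-M^i(M_1,M_2)^+g$, where $+$ denotes the Moore--Penrose inverse. Partitioned least squares gives
\[
\hat a=b^i-M^i_2M_2^+g+\bv\,\frac{g'\omega}{|\omega|^2},\qquad \bv=M^i_2M_2^+M_1-M^i_1 .
\]
The terms in $M_2$ are absent if $m=1$. By Lemma~\ref{lem:var}(i), $M_2^+$ is smooth near our samples and $\omega$ vanishes on $\{\tau=0\}$. By part (ii), $d\omega$ has rank at least three. Since $\hat\nu$ is an invertible affine function of $s$, part (ii) also shows that $g'd\omega$ is a nonconstant affine function of $s$. Given $\chi\in\mathcal N$ and $x^*$, choose $s\in\mathcal S$ at which it is nonzero, and center the coordinates at that sample.

\emph{Hypothesis (c).}
On $\{\tau=0\}$, $\bv$ is $-\sigma$ times the vector of monic polynomials in Lemma~\ref{lem:var}(i), whose degrees are distinct and at most $h$. For a unit vector $\bc$, the polynomial $\bc'\bv/\sigma$ in $\kappa$ thus has a vector of Taylor coefficients bounded away from zero, uniformly over bounded centers. By equivalence of norms on polynomials of degree at most $h$, the integral of its square over an interval of length $\bar\rho\le1$ is at least $c\bar\rho^{\,2h+1}$. Every ball contains a cube of comparable side, so (c) follows.

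Lemma~\ref{lem:perturb} now gives \eqref{eq:main} for $\chi\in\mathcal N$, and rescaling gives it for every $\chi$. For measurability, note that all objects above are smooth in $\chi$. The same $\varphi$, $r_0$ and $\lambda_0$ therefore work for all states near a given one, and $\psi$ is jointly continuous there. Countably many such neighborhoods cover $\R^{np}$. Using for each $\chi$ the first one that contains it defines a Borel statistic.
\end{proof}

\subsubsection{Inadmissibility}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule $\delta\equiv0$ has finite risk at every $\theta\in\Theta$. It proves the theorem whenever the plug-in has infinite risk at every $\theta$. By Proposition~\ref{prop:contemp}, this settles the contemporaneous regime.

In the forward guidance regime, we first show that the risk of the plug-in is either infinite at every $\theta$ or finite at every $\theta$. Since $H\succ0$ and $\gamma$ is affine in $\chi$, the risk is finite exactly when $\hat a$ has a finite second moment. Let $v(t)=\int_{|Y|\le t}|\hat a|^2\,dY$, where $\chi$ is held fixed in the case of conditional risk. If $v(t)=\infty$ for some $t$, the second moment is infinite at every $\theta$.

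Otherwise we use the theorem of \citet{CLR}: where it is finite, the volume of the fibers of a globally subanalytic set is a polynomial in globally subanalytic functions of the parameter and their logarithms. As $\hat a$ is rational, $v(t)$ is the volume of the fiber of a semialgebraic set. Globally subanalytic functions of one variable are polynomially bounded at infinity, so $v$ is too. The second moment is then finite under every nondegenerate Gaussian law.

It remains to treat the finite case. By \eqref{eq:loss},
\[
L(\hat a+\psi,\theta,\chi)-L(\hat a,\theta,\chi)=\tr\bigl(H[(\hat a+\psi)(\hat a+\psi)'-\hat a\hat a']\bigr)+2\gamma'WD\psi .
\]
By Proposition~\ref{prop:fg}, the conditional expectation of the right side is strictly negative for every $\theta\in\Theta$ and every $\chi$. This proves the claim for $R_\chi$. If $R(\hat a,\theta)$ is finite, then $R_\chi(\hat a+\psi,\theta)<R_\chi(\hat a,\theta)<\infty$ for almost every $\chi$. Integrating over $\chi$ proves the claim for $R$.
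\end{proof}

\end{document}
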